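# A short proof of consistency for the manifold energy two-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract:** The manifold energy test of Chu and Dai compares two samples on an unknown compact manifold through shortest paths in a neighborhood graph. Their main theorem states that the permutation test has exact size and is consistent whenever the geodesic energy distance is positive. We give a short, self-contained proof under the same hypotheses. One application of the Cauchy–Schwarz inequality replaces the computation of the permutation variance. A union bound at a single observation shows that the data-driven neighborhood radius is large enough, so no rate of convergence for geodesic distances is needed. The proof uses neither U-statistic limit theory nor curvature bounds.

**Keywords and phrases:** Consistency, energy distance, neighborhood graph, permutation test.

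## Contents

1. Introduction
2. Methods
3. Theoretical results
4. Discussion

Appendix

References

## 1. Introduction

The two-sample problem asks whether independent samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ come from the same distribution. The energy test [3, 13] answers it by comparing distances between the samples with distances within them. For data on an unknown submanifold of $\mathbb R^p$, Chu and Dai [5] proposed to measure these distances by the shortest paths of ISOMAP [14]. They proved that the resulting permutation test is exact and consistent [5, Theorem 3.1].

Their consistency proof has two substantial ingredients. The first is a theorem of Aaron and Bodart [1], quoted without proof, on the rate at which graph distances approach geodesic distances. The second is an exact computation of the permutation mean and variance [5, Lemma A.2]. It sorts quadruples of indices by their overlap and applies the central limit theorem for U-statistics to four sums.

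We know of no other proof of the theorem, but related work bears on both ingredients. On the geometric side, [4, 2] compare graph and geodesic distances deterministically. To apply such comparisons one must control the random graph radius, which is a power of the largest nearest-neighbor distance. The sharp asymptotics of that distance are due to Penrose [9]. On the statistical side, the plan of showing that the critical value stays below the limit of the statistic goes back to Hoeffding [6]. A general bound for the permutation variance of two-sample U-statistics is given in [7]. For a nonnegative statistic the first moment suffices, as shown in [11] for independence testing. Recently, [8] proved consistency of the energy test on a convex cone with the known Euclidean metric.

A small example shows why the first-moment argument does not apply here. On a sphere of radius $1/\sqrt2$, let one sample be the two poles and the other be three equally spaced points on the equator. The neighborhood graph of radius $1$ is $K_{2,3}$ with unit edges, a classical example of a metric that is not of negative type. The energy statistic equals $2-1-4/3<0$.

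Our proof rests on two observations. First, the permuted statistic is a quadratic form $-w^\top Aw$ in a random vector of *constant length*. It is therefore enough to bound the linear expression $Aw$, and for this we need only the sign of one covariance. Second, the graph radius uses an exponent smaller than one, which leaves a polynomial margin. The largest nearest-neighbor distance can then be bounded below by that of the *first observation*.

The remaining steps are standard, and we prove them as well. The path construction is that of [4]; see also [2, Propositions 1 and 2]. The covering estimate is a crude form of known bounds such as those in [10], obtained here from Robbins's formula for the expected measure of a random set [12]. Exactness follows from the usual exchangeability argument, as in [6, 5].

## 2. Methods

### 2.1. Background: the energy test

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent observations in a metric space $(\mathcal M,\rho)$. We test $H_0:\mu=\nu$. The energy distance is

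$$D(\mu,\nu)=2E\rho(X,Y)-E\rho(X,X')-E\rho(Y,Y'),$$

where $X,X'\sim\mu$ and $Y,Y'\sim\nu$ are independent. Its empirical version is

$$T_{nm}=\frac{2}{nm}\sum_{i,j}\rho(X_i,Y_j)-\frac1{n^2}\sum_{i,j}\rho(X_i,X_j)-\frac1{m^2}\sum_{i,j}\rho(Y_i,Y_j).\tag{1}$$

### 2.2. The setting: data on an unknown manifold

From now on $\mathcal M$ is a submanifold of $\mathbb R^p$, and $\rho(x,y)$ is the infimum of the lengths of paths in $\mathcal M$ from $x$ to $y$. Since $\rho$ is required to be a metric, $\mathcal M$ is connected. This is implicit in [5]: otherwise, under (A2) below, all three expectations in $D(\mu,\nu)$ would be infinite.

Put $N=n+m$ and $\mathcal Z=(Z_1,\dots,Z_N)=(X_1,\dots,X_n,Y_1,\dots,Y_m)$. Choose a radius $r$, which may depend on the pooled observations but not on their order. Whenever $\|Z_i-Z_j\|\le r$, join $Z_i$ and $Z_j$ by an edge of length $\|Z_i-Z_j\|$. Let $\hat\rho$ be the shortest-path distance in this graph. The manifold energy statistic $\hat T_{nm}=\hat T(\mathcal Z)$ is (1) with $\hat\rho$ in place of $\rho$. If the graph is disconnected, $\hat T$ may be defined by any measurable convention.

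Let $\pi$ be a uniform random permutation independent of $\mathcal Z$, and set

$$\hat T_\pi=\hat T(Z_{\pi_1},\dots,Z_{\pi_N}),\qquad p_{\rm perm}=P(\hat T_\pi\ge\hat T_{nm}\mid\mathcal Z).$$

For $\alpha\in(0,1)$, the critical value $C_{nm}$ is an upper $\alpha$-quantile of the law of $\hat T_\pi$ given $\mathcal Z$. That is, it is a function of this law satisfying

$$P(\hat T_\pi>C_{nm}\mid\mathcal Z)\le\alpha\le P(\hat T_\pi\ge C_{nm}\mid\mathcal Z).\tag{2}$$

The quantile is *exact* if the second inequality is almost surely an equality.

## 3. Theoretical results

### 3.1. Notations

For $x\in\mathcal M$, let $B(x,t)=\{y\in\mathcal M:\|x-y\|\le t\}$, and let $L=\sup_{x,y}\rho(x,y)$. An event holds *with high probability* if its probability tends to one. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants.

### 3.2. Asymptotic results

The conditions are those of [5].

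- **(A1)** $\mathcal M$ is a compact $\mathcal C^2$ submanifold of $\mathbb R^p$ without boundary, of dimension $1\le d<p$.
- **(A2)** With respect to the volume measure, $\mu$ and $\nu$ have continuous densities that are at least $c_0>0$.
- **(A3)** $r=cR^{2/3}$, where $c>0$ is fixed and $R=\max_i\min_{j\ne i}\|Z_i-Z_j\|$.
- **(A4)** $n,m\to\infty$ and $n/N\to\lambda\in(0,1)$.

We use (A1) and (A2) only through the following two facts. Both come from viewing $\mathcal M$ locally as a graph, and they are checked in the Appendix.

- **(F1)** For each $\epsilon>0$ there is $\delta>0$ such that $\rho(x,y)\le(1+\epsilon)\|x-y\|$ whenever $\|x-y\|\le\delta$. Moreover, $L<\infty$.
- **(F2)** There are $a,b,t_0>0$ such that $\mu(B(x,t))$ and $\nu(B(x,t))$ lie in $[at^d,bt^d]$ for all $x\in\mathcal M$ and $0<t\le t_0$.

**Proposition 3.1.** *Under (A1)–(A4), $\max_{i,j}|\hat\rho(Z_i,Z_j)-\rho(Z_i,Z_j)|\to0$ in probability.*

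*Proof.* Put $t=N^{-9/(10d)}$ and $q=a(t/2)^d$. Let $U$ be the set of points of $\mathcal M$ with no $X_i$ within Euclidean distance $t/2$. By (F2) and Fubini's theorem, $E\mu(U)\le(1-q)^n$. If some ball $B(x,t)$ contains no $X_i$, then $B(x,t/2)\subset U$, so $\mu(U)\ge q$. By Markov's inequality this has probability at most $e^{-nq}/q$, which tends to zero because $nq\asymp N^{1/10}$. The same holds for the $Y_j$. Thus, with high probability, every ball $B(x,t)$ meets both samples, and in particular $R\le t$.

On the other hand, $R\ge\min_{j\ne1}\|Z_1-Z_j\|$. Conditioning on $Z_1$ and using (F2) and a union bound gives

$$P(R\le t^{4/3})\le Nbt^{4d/3}=bN^{-1/5}.$$

Hence, with high probability,

$$\text{every }B(x,t)\text{ contains an observation}\qquad\text{and}\qquad ct^{8/9}\le r\le ct^{2/3}.\tag{3}$$

Fix $\epsilon>0$ and take $\delta$ from (F1). For large $N$, (3) implies $r\le\min(\delta,\epsilon)$ and $r\le(1+\epsilon)(r-2t)$. Let $x,y$ be observations. Summing (F1) over the edges of a graph path gives

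$$\rho(x,y)\le(1+\epsilon)\hat\rho(x,y).$$

Conversely, take a path of length $\ell$ from $x$ to $y$ in $\mathcal M$, and cut it into $k=\lceil\ell/(r-2t)\rceil$ arcs of length at most $r-2t$. Move each interior cut point to an observation within distance $t$. Consecutive points are then within distance $r$, so $\hat\rho(x,y)\le kr\le(1+\epsilon)\ell+\epsilon$. Taking the infimum over paths gives

$$\hat\rho(x,y)\le(1+\epsilon)\rho(x,y)+\epsilon.$$

Therefore, with high probability, $|\hat\rho-\rho|\le(L+1)\epsilon$ for all pairs of observations. ∎

We can now prove the main theorem of [5].

**Theorem 3.1** (Chu and Dai).

*(a) If $H_0$ holds and the quantile $C_{nm}$ is exact, then $P(\hat T_{nm}\ge C_{nm})=\alpha$.*

*(b) If (A1)–(A4) hold and $D(\mu,\nu)>0$, then $P(\hat T_{nm}\ge C_{nm})\to1$.*

No assumption of negative type is made. The key estimate, (5) below, holds for every fixed matrix with nonnegative entries. It therefore applies directly to the estimated distances, although each of them depends on the whole sample.

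*Proof.* (a) Under $H_0$, permuting $\mathcal Z$ preserves its law. It also leaves the permutation distribution unchanged, and hence $C_{nm}$. So

$$P(\hat T_{nm}\ge C_{nm})=P(\hat T_\pi\ge C_{nm})=E\,P(\hat T_\pi\ge C_{nm}\mid\mathcal Z)=\alpha.$$

(b) Each of the three averages in (1) has summands in $[0,L]$. Two summands are independent unless they share an observation, which happens for a fraction $O(1/N)$ of the pairs. Each average therefore has variance $O(1/N)$. Also $ET_{nm}=D(\mu,\nu)+O(1/N)$, the error coming from the diagonal terms. Since $|\hat T_{nm}-T_{nm}|\le4\max|\hat\rho-\rho|$, Chebyshev's inequality and Proposition 3.1 show that, with high probability,

$$\hat T_{nm}\ge D(\mu,\nu)/2\qquad\text{and}\qquad K:=\max_{i,j}\hat\rho(Z_i,Z_j)\le L+1.\tag{4}$$

Fix data satisfying (4), and let $E_\pi$ denote expectation over $\pi$ alone. Put $A_{ij}=\hat\rho(Z_i,Z_j)\in[0,K]$. Let $w_j=1/n$ if $j\in\{\pi_1,\dots,\pi_n\}$ and $w_j=-1/m$ otherwise. The graph does not depend on the order of the data, so

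$$\hat T_\pi=-w^\top Aw,\qquad\text{where}\quad\sum_jw_j=0\quad\text{and}\quad\|w\|^2=s:=\frac1n+\frac1m.$$

The coordinates of $w$ are exchangeable. Hence $E_\pi w_j^2=s/N$, and $E_\pi w_jw_k\le0$ for $j\ne k$ because

$$0=E_\pi\Big(w_1\sum_jw_j\Big)=E_\pi w_1^2+(N-1)E_\pi w_1w_2.$$

Since $A_{ij}\ge0$, dropping the cross terms gives $E_\pi\big(\sum_jA_{ij}w_j\big)^2\le K^2s$ for each $i$. By the Cauchy–Schwarz inequality,

$$E_\pi\hat T_\pi^2\le s\,E_\pi\|Aw\|^2\le NK^2s^2.\tag{5}$$

Markov's inequality, (4) and (A4) now give

$$p_{\rm perm}\le\frac{NK^2s^2}{\hat T_{nm}^2}\le\frac{4(L+1)^2}{D(\mu,\nu)^2}\,Ns^2=O(1/N).\tag{6}$$

For large $N$ this is less than $\alpha$, which by (2) forces $\hat T_{nm}>C_{nm}$. As (4) holds with high probability, the proof is complete. ∎

## 4. Discussion

### 4.1. Generalizing the conditions

The Appendix needs only a $\mathcal C^1$ manifold and densities bounded away from zero and infinity, so Theorem 3.1 holds in that generality. The exponent $2/3$ in (A3) may also be replaced by any $\theta\in(0,1)$. To see this, choose $1<\beta<1/\theta$ and $1/\beta<\gamma<1$. In the proof of Proposition 3.1, take $t=N^{-\gamma/d}$ and replace $t^{4/3}$ by $t^\beta$. Then $ct^{\beta\theta}\le r\le ct^\theta$ with high probability, so again $r\to0$ and $t/r\to0$.

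### 4.2. Relationship with the original proof

The original argument passes through two statements that are sharper than the theorem requires. One is the almost sure rate $(\log n/n)^{2/(3d)}$ for $\hat T_{nm}-T_{nm}$, which [5] also uses in a remark on shrinking alternatives. The other is the order $N^{-1}$ of the permuted statistic computed with the true metric. Neither these statements nor that remark is part of the theorem, and we do not reprove them.

Accepting the order $N^{-1/2}$ in (5) is what removes the fourth-order moments of the labels. It still shows, by (6), that the $p$-value is $O(1/N)$ with high probability. Likewise, asking only that $r\to0$ and $t/r\to0$ is what removes the need for curvature bounds and for the asymptotics of $R$.

## Appendix

### Technical details

**Lemma A.1.** *Conditions (A1) and (A2) imply (F1) and (F2).*

*Proof.* Fix $\epsilon>0$. Near any of its points, $\mathcal M$ is the graph over the tangent space of a $\mathcal C^1$ map whose derivative vanishes at that point. The orthogonal projection $\Pi$ onto this tangent space therefore maps an open neighborhood $V\subset\mathcal M$ of the point onto an open $d$-dimensional ball, with a $\mathcal C^1$ inverse that is $(1+\epsilon)$-Lipschitz. There is $\delta>0$ such that, for all $x$ near the point, $V$ contains $B(x,\delta)$ and $\Pi V$ contains the flat ball of radius $\delta$ about $\Pi x$. By compactness, finitely many such charts and a single $\delta$ serve all $x\in\mathcal M$.

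If $\|x-y\|\le\delta$, the segment from $\Pi x$ to $\Pi y$ lifts to a path in $\mathcal M$ of length at most $(1+\epsilon)\|x-y\|$. This is the inequality in (F1). With the triangle inequality it shows that $\rho$ is continuous on the compact set $\mathcal M\times\mathcal M$, so $L<\infty$.

For (F2), take $\epsilon=1$ and $t\le t_0:=\delta$. The set $\Pi B(x,t)$ lies between the flat balls of radii $t/2$ and $t$ about $\Pi x$, and $\Pi^{-1}$ multiplies volumes by a factor between $1$ and $2^d$. So $B(x,t)$ has volume between two constant multiples of $t^d$. The densities are at least $c_0$, and they are bounded above by continuity and compactness. This gives (F2). ∎

## References

[1] Aaron, C. and Bodart, O. (2018). Convergence rates for estimators of geodesic distances and Fréchet expectations. *Journal of Applied Probability* **55** 1001–1013.

[2] Arias-Castro, E. and Le Gouic, T. (2019). Unconstrained and curvature-constrained shortest-path distances and their approximation. *Discrete & Computational Geometry* **62** 1–28. arXiv:1706.09441.

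[3] Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *Journal of Multivariate Analysis* **88** 190–206.

[4] Bernstein, M., de Silva, V., Langford, J. C. and Tenenbaum, J. B. (2000). Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University.

[5] Chu, L. and Dai, X. (2024). Manifold energy two-sample test. *Electronic Journal of Statistics* **18** 145–166.

[6] Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics* **23** 169–192.

[7] Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Annals of Statistics* **50** 225–251. arXiv:2003.13208.

[8] Kumar, S. and Dhar, S. S. (2026). Identifying topological differences in two populations of random geometric objects. arXiv:2603.15082.

[9] Penrose, M. D. (1999). A strong law for the largest nearest-neighbour link between random points. *Journal of the London Mathematical Society (2)* **60** 951–960.

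[10] Reznikov, A. and Saff, E. B. (2015). The covering radius of randomly distributed points on a manifold. arXiv:1504.03029.

[11] Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2020). Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.

[12] Robbins, H. E. (1944). On the measure of a random set. *Annals of Mathematical Statistics* **15** 70–74.

[13] Székely, G. J. and Rizzo, M. L. (2004). Testing for equal distributions in high dimension. *InterStat* **5** 1249–1272.

[14] Tenenbaum, J. B., de Silva, V. and Langford, J. C. (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290** 2319–2323.
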